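# A Short Convergence Proof for Federated Communication-Efficient Multi-Objective Optimization

Claude

*Autonomous unpublished manuscript*

## Abstract

We revisit the convergence theorem of Askin, Sharma, Joshi, and Joe-Wong for FedCMOO, a federated algorithm that trains one model on several smooth, non-convex objectives. Its original proof uses seven lemmas and imports two further results, on client sampling and on local drift. We give a self-contained proof of about one page. A single elementary bound on sums of noisy vectors controls the compressed Jacobians, the server update, and the local drift. One Lipschitz estimate then accounts for both local training and the change of task weights. We recover every term of the original bound, with explicit constants, and we need neither the bounded-heterogeneity assumption nor the restriction on the client learning rate.

## 1 INTRODUCTION

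Multi-objective optimization (MOO) arises whenever one model $x$ must serve several tasks whose losses compete:

$$
\min_{x\in\mathbb R^d}\ \mathbf F(x):=[F_1(x),\dots,F_M(x)]^\top. \tag{1}
$$

For non-convex losses, the usual target is a Pareto stationary point, where some convex combination of the $M$ gradients vanishes.

In federated learning (FL), the data defining these losses stay with clients, which take several local steps between exchanges with a server (McMahan et al., 2017). FedCMOO (Askin et al., 2025) addresses (1) in this setting. The server updates task weights from compressed Jacobians, and each participating client runs local SGD on one weighted loss. The main theorem of Askin et al. bounds the average squared norm of the weighted gradient and yields the rate $O(1/\sqrt T)$.

Much of their proof measures how far the compressed Jacobians lie from the true one and propagates these errors through a matrix product. We show that this work can be omitted. The weight update only needs the correct mean and a bounded second moment. That second moment can be bounded for any fixed set of clients, by the same inequality that controls local training.

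**Contributions.** After discussing earlier work in Section 2 and fixing the setting in Sections 3 and 4, we provide the following.

- We prove the convergence theorem of FedCMOO at full strength (Theorem 1). The proof has one lemma, whose own proof takes three lines. It otherwise uses only the quadratic upper bound for smooth functions, nonexpansiveness of projections, and elementary inequalities (Appendix A).
- The resulting bound has explicit constants, holds for all learning rates, and contains no heterogeneity parameter. The training clients may also be the ones used for a Jacobian estimate (Section 5).
- The argument avoids a second-moment estimate in the original proof that holds only up to a constant factor (Appendix B).

## 2 RELATED WORK

**Stochastic Multi-objective Optimization.** The multi-gradient descent algorithm (Désidéri, 2012) moves against the shortest convex combination of the task gradients. Chen et al. (2024) and Xiao et al. (2023) update the weights of this combination by projected stochastic gradient steps, using two independent Jacobian samples. Their analyses add a descent inequality for a fixed scalarization to an inequality for the weights, of the kind used for online gradient descent (Zinkevich, 2003). The cross terms then cancel. Chayti et al. (2026) use a related argument with entropic weight updates and general norms. This cancellation is also the basis of our proof, and we do not claim it as new. These analyses are centralized, so they do not cover local steps.

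**Federated MOO.** Yang et al. (2023) train the objectives separately at each client. The closest work to ours is Askin et al. (2025), which contains the only earlier proof of the FedCMOO theorem that we know. Our potential function is the sum of the two quantities that they telescope. Zhao et al. (2026) obtain a faster rate for a variance-reduced method with full participation and one upload per objective. Dehghanpour et al. (2026) compute the weights from reported loss values. Both study algorithms different from FedCMOO.

**Tools from Single-objective Optimization.** Analyzing an update through its expected alignment with the gradient of a potential goes back to Polyak and Tsypkin (1973). Bounding local drift directly by the size of the gradients is standard for local SGD (Stich, 2019; Yu et al., 2019). Our Lemma 1 is a form of the separation of mean and variance in Karimireddy et al. (2020, Lemma 4). What we add is the reduction of the FedCMOO analysis to this one estimate.

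## 3 PRELIMINARIES

**Notations.** We write $\|\cdot\|$ for the Euclidean norm and $\|\cdot\|_1$ for the $\ell_1$ norm. The probability simplex in $\mathbb R^M$ is $\mathcal S_M$, its vertices are $e_1,\dots,e_M$, and $\Pi$ is the Euclidean projection onto it. For a random vector $z$, we set $\|z\|_{L^2}=(\mathbb E\|z\|^2)^{1/2}$ and call $\mathbb E\|z-\mathbb Ez\|^2$ its variance.

**Federated MOO.** There are $N$ clients. Client $i$ has loss $f_{i,k}$ on task $k$, and $F_k=\frac1N\sum_i f_{i,k}$. The local and global Jacobians are the $d\times M$ matrices

$$
J_i(x)=[\nabla f_{i,1}(x),\dots,\nabla f_{i,M}(x)],\qquad J(x)=\frac1N\sum_{i=1}^N J_i(x).
$$

Client $i$ can sample a stochastic Jacobian $\widetilde J_i(x)$. A random compressor $\mathcal Q$ acts on matrices column by column.

**Pareto Stationary Solutions.** A point $x$ is Pareto stationary when $J(x)w=0$ for some $w\in\mathcal S_M$. A small value of $\|J(x)w\|^2$ at the algorithm's own weights therefore certifies approximate Pareto stationarity.

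## 4 THE FedCMOO ALGORITHM

Algorithm 1 is the version of FedCMOO for which Askin et al. state their theorem. It uses unbiased compression, two independent Jacobian estimates, and one weight step per round.

> **Algorithm 1: FedCMOO (Askin et al., 2025)**
>
> **Input:** model $x^{(0)}$, client and server learning rates $\eta_l,\eta_g>0$, weight step size $\beta\ge0$, number of local steps $\tau$.
>
> **Initialize:** $w^{(0)}=u:=(1/M,\dots,1/M)^\top$ and $\alpha:=\eta_g\eta_l\tau$.
>
> **For** $t=0,\dots,T-1$, with $(x,w)=(x^{(t)},w^{(t)})$:
>
> 1. Draw client sets $\mathcal A_1,\mathcal A_2$ of size $n'$ and $\mathcal B$ of size $n$, uniformly and independently.
> 2. For $j=1,2$, form $Y_j=\frac1{n'}\sum_{i\in\mathcal A_j}\mathcal Q(\widetilde J_i(x))$.
> 3. Set $g=Y_1^\top Y_2w$ and $w^+=\Pi(w-\beta g)$.
> 4. Each client $i\in\mathcal B$ starts at $x_i^0=x$. For $r=0,\dots,\tau-1$, it computes $h_i^r=\widetilde J_i(x_i^r)w^+$ and $x_i^{r+1}=x_i^r-\eta_lh_i^r$.
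> 5. Set $\Delta=\frac1{n\tau}\sum_{i\in\mathcal B}\sum_{r=0}^{\tau-1}h_i^r$ and $x^+=x-\alpha\Delta$.
> 6. Set $(x^{(t+1)},w^{(t+1)})=(x^+,w^+)$.

As in the original analysis, every stochastic Jacobian and every compression of a matrix uses fresh randomness. The columns within one matrix may be dependent, so the tasks can share a minibatch.

## 5 THEORETICAL ANALYSIS

**Assumptions.** We use four of the five assumptions of Askin et al. Each is required for all clients $i$, tasks $k$, and points $x,y\in\mathbb R^d$.

**Assumption 1 (Smoothness).** $\|\nabla f_{i,k}(x)-\nabla f_{i,k}(y)\|\le L\|x-y\|$.

**Assumption 2 (Bounded Variance).** Column $k$ of $\widetilde J_i(x)$ has mean $\nabla f_{i,k}(x)$ and variance at most $\sigma^2$.

**Assumption 3 (Bounded Gradients).** $\|\nabla f_{i,k}(x)\|\le B$.

**Assumption 4 (Unbiased Compression).** $\mathcal Q(x)$ has mean $x$ and variance at most $q\|x\|^2$.

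Let $F_u=\sum_ku_kF_k$, and define

$$
\delta=F_u(x^{(0)})-\inf F_u,\qquad \sigma_q^2=\sigma^2+q(B^2+\sigma^2),\qquad C=\Big(B+\frac{\sigma_q}{\sqrt{n'}}\Big)^2.
$$

**Theorem 1 (Convergence of FedCMOO).** *Under Assumptions 1–4, for all $\eta_l,\eta_g>0$, $\beta\ge0$, and $T\ge1$, Algorithm 1 satisfies*

$$
\begin{aligned}
\frac1T\sum_{t=0}^{T-1}\mathbb E\Big\|\sum_kw_k^{(t)}\nabla F_k(x^{(t)})\Big\|^2
\le{}&\underbrace{\tfrac32\beta MC^2}_{\text{task weights}}
+\underbrace{\frac{\delta}{T\eta_g\eta_l\tau}+\frac{L\eta_g\eta_l\sigma^2}{n}}_{\text{scalarized optimization}}\\
&+\underbrace{L\eta_g\eta_l\tau B^2}_{\text{partial participation}}
+\underbrace{L\eta_l\big(\tau B^2+\sqrt\tau B\sigma\big)}_{\text{local drift}}.
\end{aligned}\tag{2}
$$

**Proof.** The full argument is in Appendix A.

Theorem 1 of Askin et al. has the same four groups of terms inside $O(\cdot)$. It further assumes $\eta_l\le1/(2L\tau)$ and a heterogeneity bound $\sigma_g^2$, and in place of $C$ it has

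$$
C_1=O\Big(\frac{q+1}{n'}\sigma^2+\frac{qB^2}{n'}+\frac{N-n'}{n'(N-1)}\sigma_g^2+B^2\Big).
$$

Since $C\le2B^2+2\sigma_q^2/n'$, our constant is at most twice the expression in parentheses. Their $O(\cdot)$ also absorbs the initial gap $\sum_ku_k(F_k(x^{(0)})-\inf F_k)$, which is at least $\delta$. Hence (2) implies their theorem term by term, with the same dependence on $M$, $n$, $n'$, and $\tau$.

**Corollary 1 (Convergence Rate).** *For $\eta_l=\frac1{L\tau\sqrt{\tau T}}$, $\eta_g=\sqrt\tau$, and $\beta=\frac1{M\sqrt T}$, the left side of (2) is at most*

$$
\frac{L\delta+\frac32C^2+\frac52B^2}{\sqrt T}+\frac{\sigma^2}{\tau\sqrt T}\Big(\frac1n+\frac1{2\tau}\Big).
$$

**Comparison with the Original Proof.** Three changes account for the simplification.

1. *We never estimate the errors $Y_j-J(x)$.* The original proof bounds them in several norms, using the heterogeneity assumption and a variance formula for sampling without replacement (Jhunjhunwala et al., 2022). It then expands $Y_1^\top Y_2w$ around $J(x)$ in two separate lemmas. We bound the size of $Y_jv$ for fixed clients, and the product takes the single line (6).
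2. *One lemma bounds all three random sums.* The compressed gradients, the server update, and each local displacement are sums of noisy vectors whose conditional means have norm at most $B$. This replaces the separate moment computations. It also replaces the drift lemma imported from Askin et al. (2024), together with its step-size condition.
3. *Each sampled client is compared with itself.* A client evaluates $J_i(y)v$ at $(y,v)=(x_i^r,w^+)$, and we compare this with the value at $(x,w)$. One Lipschitz bound covers both arguments. The original proof conditions on $w^+$, passes to the local trajectories of all $N$ clients, and treats the weight change separately.

Because of the third change, we never use independence between $\mathcal B$ and $(\mathcal A_1,\mathcal A_2)$. When $n=n'$, Theorem 1 therefore also holds with $\mathcal B=\mathcal A_1$, provided the local steps use fresh gradients.

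## 6 CONCLUDING REMARKS

The FedCMOO guarantee follows from one bound on noisy sums, one Lipschitz estimate, and one expansion of a potential. Like the original theorem, ours concerns unbiased compression and a single weight step per round. It does not cover the biased randomized-SVD compressor used in the experiments of Askin et al. Treating that compressor, and removing the gradient bound, are natural next questions.

## References

Askin, B., Sharma, P., Joe-Wong, C., and Joshi, G. (2024). FedAST: Federated asynchronous simultaneous training. *UAI*.

Askin, B., Sharma, P., Joshi, G., and Joe-Wong, C. (2025). Federated communication-efficient multi-objective optimization. *AISTATS*. arXiv:2410.16398.

Chayti, E. M., Mirrokni, A., and Jaggi, M. (2026). Geometry-aware multi-objective optimization: Norm-constrained oracles with entropic weight updates. arXiv:2610.13773.

Chen, L., Fernando, H., Ying, Y., and Chen, T. (2024). Three-way trade-off in multi-objective learning: Optimization, generalization and conflict-avoidance. *JMLR*, 25. Conference version in *NeurIPS* 2023. arXiv:2305.20057.

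Dehghanpour, A., Azimi-Abarghouyi, S. M., and Brinton, C. G. (2026). FedHV: Low-overhead hypervolume weighting for federated multi-objective optimization. arXiv:2609.32790.

Désidéri, J.-A. (2012). Multiple-gradient descent algorithm (MGDA) for multiobjective optimization. *Comptes Rendus Mathématique*, 350.

Jhunjhunwala, D., Sharma, P., Nagarkatti, A., and Joshi, G. (2022). FedVARP: Tackling the variance due to partial client participation in federated learning. *UAI*.

Karimireddy, S. P., Kale, S., Mohri, M., Reddi, S., Stich, S., and Suresh, A. T. (2020). SCAFFOLD: Stochastic controlled averaging for federated learning. *ICML*.

McMahan, B., Moore, E., Ramage, D., Hampson, S., and Agüera y Arcas, B. (2017). Communication-efficient learning of deep networks from decentralized data. *AISTATS*.

Polyak, B. T. and Tsypkin, Ya. Z. (1973). Pseudogradient adaptation and training algorithms. *Automation and Remote Control*, 34.

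Stich, S. U. (2019). Local SGD converges fast and communicates little. *ICLR*.

Xiao, P., Ban, H., and Ji, K. (2023). Direction-oriented multi-objective learning: Simple and provable stochastic algorithms. *NeurIPS*. arXiv:2305.18409.

Yang, H., Liu, Z., Liu, J., Dong, C., and Momma, M. (2023). Federated multi-objective learning. *NeurIPS*.

Yu, H., Yang, S., and Zhu, S. (2019). Parallel restarted SGD with faster convergence and less communication: Demystifying why model averaging works for deep learning. *AAAI*.

Zhao, Y., You, C., Dao, M. N., and Peng, Z.-Y. (2026). A momentum-based variance-reduced algorithm for federated multiobjective optimization. arXiv:2608.22945.

Zinkevich, M. (2003). Online convex programming and generalized infinitesimal gradient ascent. *ICML*.

---

# Appendix

## A PROOF OF CONVERGENCE THEOREM

### A.1 Definitions

Fix a round and use the notation of Algorithm 1, with $J=J(x)$. Until we sum over rounds, all expectations are conditional on the earlier rounds.

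By the law of total variance, each column of $\mathcal Q(\widetilde J_i(y))$ has variance at most $\sigma^2+q(B^2+\sigma^2)=\sigma_q^2$. Bounds on columns pass to their convex combinations, because the norm and its square are convex. Thus, for every fixed $v\in\mathcal S_M$:

- the map $y\mapsto J_i(y)v$ is $L$-Lipschitz and bounded in norm by $B$;
- the vectors $\widetilde J_i(y)v$ and $\mathcal Q(\widetilde J_i(y))v$ have mean $J_i(y)v$, and variances at most $\sigma^2$ and $\sigma_q^2$, respectively.

### A.2 Intermediate Lemma

**Lemma 1 (Noisy Sums).** *Let $z_1,\dots,z_m$ be random vectors adapted to a filtration $(\mathcal F_j)_{j=0}^m$. Suppose that, given $\mathcal F_{j-1}$, each $z_j$ has mean of norm at most $B$ and variance at most $s^2$. Then*

$$
\|z_1+\dots+z_m\|_{L^2}\le mB+\sqrt m\,s.
$$

Section A.4 gives the proof.

### A.3 Proofs of Main Statements

#### A.3.1 Proof of Theorem 1

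**Step 1: Sizes.** Condition on the three client sets and fix $v\in\mathcal S_M$. Reveal the compressed Jacobians first, which determines $w^+$. Then reveal the local steps, client by client. Apply Lemma 1 to the $n'$ summands of $Y_jv$, to all $n\tau$ vectors $h_i^r$, and to the first $r\le\tau$ of these vectors at one client $i\in\mathcal B$. This gives

$$
\|Y_jv\|_{L^2}\le B+\sigma_q/\sqrt{n'}=\sqrt C, \tag{3}
$$

$$
\|\Delta\|_{L^2}\le B+\sigma/\sqrt{n\tau}, \tag{4}
$$

$$
\|x_i^r-x\|_{L^2}\le\eta_l(\tau B+\sqrt\tau\,\sigma). \tag{5}
$$

The right sides do not depend on the client sets, so we may now average over the sets. The matrices $Y_1,Y_2$ are independent with mean $J$. Hence $\mathbb Eg=J^\top Jw$, and by Cauchy–Schwarz and (3),

$$
\mathbb E\|g\|^2=\sum_{k=1}^M\mathbb E\langle Y_1e_k,Y_2w\rangle^2\le\sum_{k=1}^M\mathbb E\|Y_1e_k\|^2\,\mathbb E\|Y_2w\|^2\le MC^2. \tag{6}
$$

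**Step 2: Bias.** Given everything revealed before it, $h_i^r$ has mean $J_i(x_i^r)w^+$. Since $\mathcal B$ is uniform, $\frac1n\sum_{i\in\mathcal B}J_i(x)w$ has mean $Jw$. Therefore

$$
\mathbb E\Delta-Jw=\mathbb E\bigg[\frac1{n\tau}\sum_{i\in\mathcal B}\sum_{r=0}^{\tau-1}\big(J_i(x_i^r)w^+-J_i(x)w\big)\bigg].
$$

Adding and subtracting $J_i(x)w^+$ shows that each summand has norm at most $L\|x_i^r-x\|+B\|w^+-w\|_1$. The projection is nonexpansive and fixes $w$, so $\|w^+-w\|_1\le\sqrt M\,\beta\|g\|$. By (5) and (6),

$$
\|\mathbb E\Delta-Jw\|\le L\eta_l(\tau B+\sqrt\tau\,\sigma)+\beta MBC. \tag{7}
$$

**Step 3: Descent.** Define

$$
\Phi(x,w)=\frac{F_u(x)}{\alpha}+\frac{\|w-u\|^2}{2\beta}.
$$

If $\beta=0$, then $w=u$ in every round and we omit the second term. The projection is nonexpansive and fixes $u$, and $F_u$ is $L$-smooth with $\nabla F_u(x)=Ju$. Hence

$$
\begin{aligned}
\Phi(x^+,w^+)&\le\Phi(x-\alpha\Delta,\ w-\beta g)\\
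&\le\Phi(x,w)-\langle Ju,\Delta\rangle-\langle w-u,g\rangle+\frac{L\alpha}2\|\Delta\|^2+\frac\beta2\|g\|^2.
\end{aligned}
$$

In expectation, the two inner products add up to

$$
\langle Ju,\mathbb E\Delta\rangle+\langle Jw-Ju,Jw\rangle=\|Jw\|^2+\langle Ju,\mathbb E\Delta-Jw\rangle.
$$

Since $\|Ju\|\le B$, we obtain

$$
\|Jw\|^2\le\Phi(x,w)-\mathbb E\Phi(x^+,w^+)+B\|\mathbb E\Delta-Jw\|+\frac{L\alpha}2\mathbb E\|\Delta\|^2+\frac\beta2\mathbb E\|g\|^2. \tag{8}
$$

By (7), (4), and (6), together with $B^2\le C$ and $(a+b)^2\le2a^2+2b^2$, the last three terms total at most

$$
L\eta_l(\tau B^2+\sqrt\tau B\sigma)+L\alpha\Big(B^2+\frac{\sigma^2}{n\tau}\Big)+\frac32\beta MC^2.
$$

Take total expectations in (8); these are finite by (4), because $F_u$ is $B$-Lipschitz. Now average over $t=0,\dots,T-1$. Since $w^{(0)}=u$, the potential terms telescope to at most $\delta/(\alpha T)$. Substituting $\alpha=\eta_g\eta_l\tau$ gives (2). $\blacksquare$

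#### A.3.2 Proof of Corollary 1

With the stated step sizes, the right side of (2) equals

$$
\frac1{\sqrt T}\Big(\frac32C^2+L\delta+\frac{\sigma^2}{n\tau}+B^2+\frac{B^2}{\sqrt\tau}+\frac{B\sigma}\tau\Big).
$$

The claim follows from $\tau\ge1$ and $B\sigma/\tau\le B^2/2+\sigma^2/(2\tau^2)$. $\blacksquare$

### A.4 Proof of the Intermediate Lemma

Let $\mu_j=\mathbb E[z_j\mid\mathcal F_{j-1}]$. The martingale differences $z_j-\mu_j$ are orthogonal in $L^2$, so the triangle inequality gives

$$
\Big\|\sum_jz_j\Big\|_{L^2}\le\Big\|\sum_j\mu_j\Big\|_{L^2}+\Big(\sum_j\mathbb E\|z_j-\mu_j\|^2\Big)^{1/2}\le mB+\sqrt m\,s.\qquad\blacksquare
$$

## B THE SECOND-MOMENT ESTIMATE OF ASKIN ET AL. (2025)

This section is not needed for Theorem 1. It explains why (4) differs from the estimate $\mathbb E\|\Delta\|^2\le B^2+\sigma^2/(n\tau)$ in the sixth lemma of Askin et al. That estimate omits the correlation between the noise in one local step and the gradients at later steps.

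Take $d=M=N=n=1$, $\tau=2$, $L=B=1$, and $\eta_l=1/4$. Let the derivative of the loss be the $4$-periodic function equal to $-y$ on $[-1,1]$ and to $y-2$ on $[1,3]$. Let the additive gradient noises $\xi_0,\xi_1$ be independent and uniform on $\{-4,4\}$, so that $\sigma=4$.

Starting from $x=0$, the two stochastic gradients are $\xi_0$ and $\xi_0/4+\xi_1$. Thus

$$
\mathbb E\Delta^2=\frac{25+16}{4}>9=B^2+\frac{\sigma^2}{n\tau}.
$$

By (4), their estimate holds once its right side is doubled, so their theorem, which is stated in $O(\cdot)$ form, is unaffected.
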